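\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Beyond the Root-$n$ Rate: LiDAR-Inertial Pose Estimation from Occluding Contours with Precisely Pointed Rays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A LiDAR update with $n$ returns is usually called efficient when its error is Gaussian, of order $n^{-1/2}$, and matches a Cram\'er--Rao bound. We show that much higher accuracy is possible, because the range jumps at the outline of an object. We assume a deterministic raster, Gaussian range noise, poses with bounded prior densities on a compact set, and a known piecewise smooth scene that identifies the pose and whose occluding contours constrain all six degrees of freedom. First, if the rays have small independent pointing errors of size $\tau$, the pose can be estimated at rate $1/n+\sqrt{\tau/n}$. This rate is optimal when the poses have a fixed joint prior density. The remaining results assume $\tau=0$. Second, we construct a virtual measurement in $O(\sqrt n\log n)$ time, without an initial guess, by reading $O(\log^3n)$ ranges. Over any fixed horizon it asymptotically reproduces the exact Bayes filter, with no further condition on the inertial model. Third, for a fixed joint prior and a raster with an arbitrarily small smooth random distortion, the posterior converges to a non-Gaussian law on a Poisson hyperplane tessellation, provided distinct contours do not overlap. Finally, under corresponding identifiability conditions, the rate $1/n$ extends to maps with finitely many unknown parameters.
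\end{abstract}

\section{Introduction}
\subsection{Background and Contributions}
Modern range sensors deliver very many returns per scan, so it is natural to ask how the accuracy of inertial-based odometry improves with their number $n$. Li et al.~\cite{Li} studied this question for the efficient invariant Kalman filter (EIKF). They replace the exact Bayesian update by an update with a virtual Gaussian measurement of the pose, and compute it in $O(n)$ time from a $\sqrt n$-consistent pose and one Gauss--Newton step. Their analysis leaves two questions open. Is $n^{-1/2}$ the best accuracy that a scan allows? Which virtual measurement reproduces the \emph{exact} posterior?

The model in~\cite{Li} takes as given the surface on which each return lies. A LiDAR, however, fires along prescribed directions, and the surface that a ray hits depends on the pose. A pose change of size $s$ moves about $ns$ rays across the outline of an object, and each of their ranges changes by a fixed amount. Up to a logarithm, the remaining rays contribute only $ns^2$ to the log-likelihood. This suggests that the outlines dominate and that the natural scale is $s=1/n$.

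The difficulty is that the rays form a raster with spacing $n^{-1/2}$. A strip of width $1/n$ is far thinner than this spacing, and the rays that fall in it are not independent. The likelihood is also discontinuous, so linearization misses the information in question. We resolve both difficulties. Under Assumptions~\ref{as:traj}--\ref{as:id} on the prior, the raster and the scene, our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item With small pointing errors of size $\tau$, the rate $1/n+\sqrt{\tau/n}$ is attainable. It cannot be improved when the poses have a fixed joint density (Theorem~\ref{thm:rate}). Thus any estimator with a nondegenerate $\sqrt n$-limit has the wrong order as soon as $\tau\to0$.
\item For $\tau=0$, a global search builds a virtual measurement from $O(t)$ ranges in $O(\sqrt n\log n)$ time, for any $\log^3n\le t\le n^{1/5}$. After $K$ scans, the resulting filter is within $O(K/t)$ of the exact Bayes filter in expected total variation. The bound does not depend on the IMU noise level (Theorem~\ref{thm:filter}).
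\item For $\tau=0$, a fixed joint density and non-overlapping contours, we find the limit of the exact posterior for a raster with a typical smooth distortion, however small. The limit density is constant on the cells of a Poisson hyperplane tessellation of $\mathfrak{se}(3)$ (Theorem~\ref{thm:limit}).
\item For $\tau=0$ and an identifiable map with finitely many unknown parameters, the parameters constrained by contours are still estimable at rate $1/n$. Those that leave the contours unchanged, such as the overall scale, are estimated at rate $n^{-1/2}$ (Theorem~\ref{thm:map}).
\end{enumerate}
These results do not contradict~\cite{Li}, whose noise perturbs a point equally in every direction. For a fixed $\tau>0$, our rate also has exponent $1/2$.

\subsection{Links and differences with existing literature}
\subsubsection*{Kalman filters and accuracy bounds}
Invariant filtering~\cite{BB} and its recent iterated forms~\cite{Santana,vanGoor} keep a Gaussian law on a Lie algebra. Two-step estimators~\cite{Li,Zeng} aim at the Cram\'er--Rao bound, which Censi~\cite{Censi} derived for range-finder localization. That bound requires a differentiable measurement model. The beam model and its discontinuities are standard~\cite{Thrun}, and occluding edges have been used successfully for registration~\cite{Choi,Zhou}. We are not aware of an earlier determination of the accuracy that they allow on a noisy raster.

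\subsubsection*{Non-regular estimation}
For independent, identically distributed observations, it is classical that a discontinuity produces the rate $1/n$ and a Poisson-type likelihood limit~\cite{IH,CH,YuFan}. That mechanism is not ours. Grids are known to behave differently, since a boundary can move between grid points without being detected~\cite{KT}. Subpixel precision in noise-free digital images is studied in~\cite{Havelock,HZ}. We show that a bounded prior density on the pose is enough to restore the rate $1/n$ on every raster, for straight and curved contours alike.

\subsubsection*{Lattice points near curves}
Averaging a lattice-point count over the position of a shape goes back to Kendall~\cite{Kendall}; thin annuli are treated in~\cite{CLM}. Our Lemma~\ref{lem:occ} applies this idea to rotations of a general raster. Sinai, Major and Minami~\cite{Sinai,Major,Minami} proved Poisson limits for lattice points near random curves of limited smoothness. In Theorem~\ref{thm:limit} the scene is fixed, and the raster distortion is infinitely differentiable and is drawn only once.

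\subsubsection*{Adaptive search}
Our update adapts noisy bisection~\cite{BZ} and multistage change-point sampling~\cite{LBM}. Unlike those methods, it cannot choose where to measure and must use rays that the sensor has already fired.

\subsection{Organization of the paper}
Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:model} states the models and problems. Section~\ref{sec:update} constructs the update. Section~\ref{sec:theory} presents the theorems, and Section~\ref{sec:end} concludes. Proofs are given in the appendices.

\textbf{Notation}: The letters $C,c$ denote positive constants that may change from line to line. They may depend on the scene, the sensor model and the bounds in the assumptions, but not on $n$, $\tau$, $t$ or $K$. All statements are for sufficiently large $n$. A cap is a geodesic disc on the unit sphere $S^2$, and $bU$ is the cap concentric with $U$ with $b$ times its radius.

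\section{Preliminaries}\label{sec:pre}
\subsection{Poses and their perturbations}
A pose is $T=(R,p)\in SE(3)$. As in~\cite{Li}, we perturb it on the left, as $\exp(h)T$ with $h\in\R^6$. Let $\dist$ be the right-invariant Riemannian distance induced by $|h|$. For small $h,h'$,
\begin{equation}\label{eq:bch}
\tfrac12|h|\le\dist(\exp(h)T,T)\le|h|,\qquad
\log\big(\exp(h)\exp(-h')\big)=h-h'+O(|h||h'|).
\end{equation}
Densities on $SE(3)$ refer to the Haar measure $dR\,dp$.

\subsection{Estimation theory}
We write $\TV$ for total variation and $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. Recall that $\TV\le H$. Moreover, $H^2$ is jointly convex, is subadditive over independent observations, and does not increase under a Markov kernel. The next lemma controls rays whose range depends regularly on the pose.

\begin{lemma}\label{lem:smooth}
Let the functions $\Delta_i$ be $L_i$-Lipschitz on a ball of radius $r\le1$ in $SE(3)$ and vanish at a common point of it. Let $\zeta_i$ be independent standard normal variables, and put $\Lambda^2=\sum_iL_i^2$. Then
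\[
\E\sup\Big|\sum_i\Big(\frac{\zeta_i\Delta_i}{\sigma}-\frac{\Delta_i^2}{2\sigma^2}\Big)\Big|\le C(r\Lambda+r^2\Lambda^2).
\]
\end{lemma}
\begin{proof}
The canonical metric of the Gaussian term is at most $\Lambda\dist/\sigma$, and the ball is covered by $C(r/s)^6$ balls of radius $s\le r$. Dudley's entropy bound~\cite{Vershynin} gives the first term. The second follows from $|\Delta_i|\le2rL_i$.
\end{proof}

\section{Sensor Models and Problem Formulation}\label{sec:model}
\subsection{State and kinematics}
The state $X_k$ at scan $k$ consists of the pose $T_k$, the velocity and, if desired, the IMU biases. We condition on the IMU readings throughout. The initial law and the kinematics then define a joint prior for $X_1,\dots,X_K$, which we restrict to the mapped region.

\begin{assumption}[Trajectory]\label{as:traj}
Each $T_k$ lies in a compact set $\cK\subset SE(3)$ whose boundary has measure zero. Its marginal density is bounded by a constant independent of $k$ and $n$.
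\end{assumption}

The joint prior is otherwise arbitrary and may depend on $n$. We call it \emph{fixed} if $K$ is fixed and $(T_1,\dots,T_K)$ has a joint density that does not depend on $n$.

\subsection{Measurement model of the LiDAR}
\begin{assumption}[Raster]\label{as:raster}
The map $\Psi:[0,1]^2\to S^2$ is a smooth immersion, injective on the open square. The number $n$ is a perfect square, and the unit square is divided into $n$ equal square cells. The known ray directions in the sensor frame are $d_i=\Psi(x_i)$, where $x_i$ is any point of cell $i$.
\end{assumption}

This includes pinhole and azimuth--elevation grids, with or without staggered rows. The field of view is $V=\Psi((0,1)^2)$. The image of Lebesgue measure under $\Psi$ has a density $f$ that is bounded above and below on $V$.

Let $\rho(p,e)$ be the noise-free range from position $p$ in the world direction $e$. For any function of $(p,e)$ we abbreviate as in $\rho(T,d)=\rho(p,Rd)$. A scan taken at pose $T$ is
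\begin{equation}\label{eq:model}
z_i=\rho(T,d_i')+\sigma\zeta_i,\qquad \zeta_i\sim\mathcal N(0,1),\qquad i=1,\dots,n,
\end{equation}
where $\sigma>0$ is fixed. The actual direction $d_i'$ is not observed. Its density is proportional to $q(\angle(d_i',d_i)/\tau)$, where $q$ is positive on $[0,1)$, vanishes on $[1,\infty)$, and has a Lipschitz square root. For $\tau=0$ we set $d_i'=d_i$. The quantities $\sigma,\tau,q$ are known. All noises are independent of one another and of the trajectory.

\begin{assumption}[Scene]\label{as:scene}
Let $\mathcal P$ be a compact neighbourhood of the positions in $\cK$. The function $\rho$ is bounded on $\mathcal P\times S^2$. There are finitely many smooth \emph{contour functions} $F_\alpha(p,e)$, with $\nabla_eF_\alpha\ne0$ wherever $F_\alpha=0$, such that, with $D=\min_\alpha|F_\alpha|$:
\begin{enumerate}[label=(\roman*)]
\item $\rho$ is uniformly $\frac12$-H\"older on each set where all $F_\alpha$ have prescribed nonzero signs;
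\item $\rho$ is locally Lipschitz on $\{D>0\}$, with $|\nabla\rho|\le CD^{-1/2}$.
\end{enumerate}
\end{assumption}

The exponent $1/2$ allows rays that graze a curved surface. Condition (ii) gives, for small $s$,
\begin{equation}\label{eq:far}
|\rho(T',d)-\rho(T,d)|\le CsD(T,d)^{-1/2}
\quad\text{if }\dist(T',T)\le s\text{ and }D(T,d)\ge Cs.
\end{equation}

Suppose that exactly one $F_\alpha$ vanishes at $(T,d)$. Then $\rho$ has limits $\rho^\pm$ from the two sides $\pm F_\alpha>0$, and we define
\[
J(T,d)=\rho^+-\rho^-,\qquad a(T,d)=\nabla_hF_\alpha(\exp(h)T,d)\big|_{h=0}.
\]
We call $d$ \emph{occluding} at $T$ if $J(T,d)\ne0$.

\begin{assumption}[Identifiability]\label{as:id}
For each $T\in\cK$, the vectors $a(T,d)$ over the occluding directions $d\in V$ span $\R^6$. Distinct poses in $\cK$ have range images that differ on a subset of $V$ of positive area.
\end{assumption}

\begin{remark}[Examples]\label{rem:ex}
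Consider a closed scene made of balls and triangles, with $\mathcal P$ connected and disjoint from the balls and from the planes of the triangles. For a ball with centre $o$ and radius $r$, take $F=e^\top(o-p)-(|o-p|^2-r^2)^{1/2}$. For each line that carries an edge $v_1v_2$, take $F=\det(e,v_1-p,v_2-p)$. The signs determine which objects a ray meets, and $\rho$ is the least of their entry distances. Hence Assumption~\ref{as:scene} holds.

Assumption~\ref{as:id} holds if occluding arcs of three balls with non-collinear centres are always visible, and all balls have different radii. Indeed, such an arc determines the centre of its ball in the sensor frame, also to first order.
\end{remark}

\subsection{Problem formulation}
Let $\Pi_K$ be the exact posterior of $(X_1,\dots,X_K)$ given $K$ scans. Its last marginal is the Bayes filter, whose computation is posed as Problems 1.1 and 1.2 of~\cite{Li}.

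\begin{problem}[Attainable Accuracy]\label{pr:rate}
Find the best rate at which $T_K$ can be estimated, and the shape of its posterior at that scale.
\end{problem}

\begin{problem}[Exact Update from a Virtual Measurement]\label{pr:update}
Reduce each scan quickly to a small virtual measurement whose use in the Bayes recursion asymptotically reproduces $\Pi_K$.
\end{problem}

\section{Update in the Filter}\label{sec:update}
We consider one scan and omit the index $k$. The update locates six short pieces of contour, corrects the pose by solving a $6\times6$ linear system, and repeats at half the scale.

\subsection{Anchors}
For $T^\circ\in\cK$, choose six occluding directions whose vectors $a_1,\dots,a_6$ are the rows of an invertible matrix $A$. Denote their contour functions, one-sided ranges and jumps by $F^j$, $\rho_j^\pm$ and $J_j$. Put
\[
\eta=\frac1{20\|A^{-1}\|},\qquad l_{\max}=\lceil\|A\|/\eta\rceil+2.
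\]
By continuity there are caps $U_j$ centred at these directions, with $2U_j\subset V$, and a small ball of poses around $T^\circ$ with the following properties. For $T$ and $\exp(h)T$ in the ball, with $h$ small, and for $d\in2U_j$,
\begin{gather}
|F^j(\exp(h)T,d)-F^j(T,d)-a_j^\top h|\le\eta|h|/4,\label{eq:lin}\\
|\rho(T,d)-\rho_j^\pm|\le|J_j|/8\quad\text{when }\pm F^j(T,d)>0.\label{eq:side}
\end{gather}
Moreover, no other contour function vanishes there, and the curve $F^j(T,\cdot)=0$ meets $\frac14U_j$.

We call these data an \emph{anchor}. The balls of finitely many anchors cover $\cK$. Choose $r_0>0$ so that every ball of radius $10r_0$ centred in $\cK$ lies in one of them; the proofs may decrease $r_0$ further. Anchors do not depend on $n$ and are prepared with the map.

\subsection{The virtual measurement}
Algorithm~\ref{alg} is intended for $\tau=0$. It uses a sufficiently fine finite net $\mathcal N_0\subset\cK$ and sufficiently large constants $C_1,C_2,C_3$, none of which depends on $n$.

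\begin{algorithm}[h]
\caption{Contour search}\label{alg}
\KwIn{access to the scan; a budget $t$ with $\log^3n\le t\le n^{1/5}$}
\KwOut{a set $B$ of poses and a set $S$ of rays}
\textbf{Step 1:} read $m=\lceil C_1\log n\rceil$ independently and uniformly chosen rays. Let $\hat T$ minimize their sum of squared residuals over $\mathcal N_0$. Select an anchor valid within $10r_0$ of $\hat T$, and set $s=2r_0$\;
\textbf{Step 2:} while $s>t/(2n)$, do the following:
\begin{enumerate}
\item for each $j\le6$ and each integer $|l|\le l_{\max}$, read $m$ previously unread rays in the strip $\{d\in U_j:\ l\eta s\le F^j(\hat T,d)\le(l+1)\eta s\}$;
\item call a strip positive if its mean range is closer to $\rho_j^+$ than to $\rho_j^-$, and let $l_j$ be the least index of a positive strip in $U_j$;
\item set $y=-\eta s(l_1,\dots,l_6)^\top$, $\hat T\leftarrow\exp(A^{-1}y)\hat T$ and $s\leftarrow s/2$.
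\end{enumerate}
\textbf{Step 3:} let $B$ be the ball of radius $t/n$ around $\hat T$. Let $S$ consist of the rays already read and those with $D(\hat T,d_i)\le C_2t/n$\;
\textbf{Failure:} if a step cannot be carried out, or if $|S|>C_3t$, return $B=\cK$ and $S=\emptyset$.
\end{algorithm}

The virtual measurement is $(B,(d_i,z_i)_{i\in S})$. The update multiplies the predicted law by
\begin{equation}\label{eq:virtual}
\hat L(T)=\mathbf 1_B(T)\exp\Big(-\frac1{2\sigma^2}\sum_{i\in S}\big(z_i-\rho(T,d_i)\big)^2\Big)
\end{equation}
and normalizes. Let $\hat\Pi_K$ be the law of the trajectory obtained by using~\eqref{eq:virtual} at every scan. It is defined arbitrarily if the normalizer vanishes.

\section{Asymptotic Property Analysis}\label{sec:theory}
Assumptions~\ref{as:traj}--\ref{as:id} hold in this section, with the changes stated in Section~\ref{sec:map} for an unknown map. We write $T$ for the true pose of a scan and $D_i=D(T,d_i)$.

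\subsection{Rays near a contour}
For uniform $R$, the direction $Rd_i$ is uniform on $S^2$. The set $\{D(p,\cdot)\le s\}$ has area $O(s)$. Hence, for $0<s\le1/2$,
\begin{equation}\label{eq:first}
\Prob(D_i\le s)\le Cs,\qquad \E\sum_i\frac1{D_i+s}\le Cn\log\frac1s.
\end{equation}
Expected counts do not rule out strips that are usually empty. The following lemma does, simultaneously at all scales down to order $1/n$.

\begin{lemma}[Occupancy of thin strips]\label{lem:occ}
Fix $\kappa>0$ and $L\ge1$. There is $s_1>0$ such that, for any $t\ge1$, with probability at least $1-C/t-C\log^2n/\sqrt n$ the following hold for all $s\in[t/n,s_1]$.
\begin{enumerate}[label=(\roman*)]
\item Let $U\subset V$ be any cap of radius $\kappa$ centred on a curve $F_\alpha(T,\cdot)=0$, and let $I\subset[-Ls,Ls]$ be any interval of length at least $s/L$. At least $cns$ rays in $U$ have $F_\alpha(T,d_i)\in I$.
\item At most $Cns$ rays have $D_i\le Ls$.
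\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{ap:occ}. Averaging over the pose is essential: a straight contour parallel to the rows of a raster can move by almost a full row without crossing a ray.

\subsection{The optimal rate}
Put
\[
\varepsilon_n=\frac1n+\sqrt{\frac\tau n},\qquad\text{so that}\qquad c\le\frac{n\varepsilon_n^2}{\varepsilon_n+\tau}\le C.
\]
Using coordinate grids in a finite atlas, fix a set $\mathcal N$ of poses within $\varepsilon_n$ of $\cK$. We choose it so that every point of $\cK$ is within $\varepsilon_n$ of $\mathcal N$, and every ball of radius $s\ge\varepsilon_n$ contains at most $C(s/\varepsilon_n)^6$ of its points. Let $m_i(T)=\E[z_i\mid T]$.

\begin{theorem}[Optimal rate]\label{thm:rate}
There is $\tau_0>0$ such that the following hold for any sequence $\tau=\tau_n\in[0,\tau_0]$.
\begin{enumerate}[label=(\roman*)]
\item The minimizer $\tilde T$ of $\sum_i(z_i-m_i(\cdot))^2$ over $\mathcal N$ satisfies, for all $M\ge1$,
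\[
\Prob\big(\dist(\tilde T,T)>M\varepsilon_n\big)\le\frac CM+\frac{C\log^2n}{\sqrt n}.
\]
\item If the prior is fixed, every estimator $\tilde T_K$ based on all $K$ scans satisfies, for all $s>0$,
\[
\limsup_{n\to\infty}\Prob\big(\dist(\tilde T_K,T_K)\le s\varepsilon_n\big)\le Cs^{1/3}.
\]
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{ap:rate}.

\subsection{Agreement with the exact Bayes filter}
\begin{theorem}[Sublinear update]\label{thm:filter}
Let $\tau=0$ and $\log^3n\le t\le n^{1/5}$. Count reading a ray, or evaluating $\rho$, $F_\alpha$ or a group operation, as one operation.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg} uses $O(\sqrt n\log n)$ operations and $O(t)$ ranges. With probability at least $1-C/t$, it does not fail and $\dist(\hat T,T)\le t/(2n)$.
\item For every $K$ and every prior satisfying Assumption~\ref{as:traj},
\[
\E\,\TV(\hat\Pi_K,\Pi_K)\le CK/t.
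\]
\item For $t=\log^3n$, a maximizer of~\eqref{eq:virtual} over $\mathcal N\cap B$ has error $O_p(1/n)$. Unless the algorithm fails, it is found within the same time bound.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{ap:filter}. This solves Problem~\ref{pr:update} for $\tau=0$, over any horizon $K=o(n^{1/5})$. The time bound covers the processing of the scan. It does not cover the prediction integral, which depends on the IMU model.

\subsection{The limit of the posterior}
The exact limit depends on the fine arithmetic of the raster. We determine it for a typical smooth distortion of any given grid.

For each dyadic square $Q\subset[0,1]^2$ of side $2^{-j}$, $j\ge1$, let $Q^\circ$ be the concentric square of side $(1-2^{-j})2^{-j}$. Let $\psi_Q$ be smooth, compactly supported in the interior of $Q$, and equal to one on $Q^\circ$. Define
\begin{equation}\label{eq:phi}
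\Phi(x)=x+\sum_{j\ge1}c_j\sum_{Q\text{ of side }2^{-j}}\psi_Q(x)W_Q.
\end{equation}
Here the $W_Q$ are independent, with a common continuous density supported in the unit disc. The $c_j$ are any positive numbers with $\sum_jc_j\max_Q\|\psi_Q\|_{C^j}\le1/2$. Thus $\Phi$ is a $C^\infty$ diffeomorphism of the square, and it may be as close to the identity as we wish.

Take $d_i=\Psi(\Phi(x_i))$, where the $x_i$ are the cell centres. The distortion is drawn once, independently of the trajectory and the noises. It is known to the estimator and does not change with $n$. Let $f_\Phi$ be the resulting density of rays.

Given $\Phi$ and $T$, consider a Poisson process of points $(\alpha,d,u)$, with $F_\alpha(T,d)=0$ and $u\in\R$, of intensity
\begin{equation}\label{eq:intensity}
\frac{f_\Phi(d)}{|\nabla_dF_\alpha(T,d)|}\,d\ell\,du,
\end{equation}
where $d\ell$ is arc length. Give each point an independent standard normal mark $\zeta$, and set
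\begin{equation}\label{eq:Z}
\log Z(h)=\sum_{u\,(u+a(T,d)^\top h)<0}\Big(\frac{J(T,d)\,\zeta}{\sigma}-\frac{J(T,d)^2}{2\sigma^2}\Big).
\end{equation}

\begin{theorem}[Poisson hyperplane posterior]\label{thm:limit}
Let $\tau=0$, let the prior be fixed, and use the raster distorted by~\eqref{eq:phi}. Suppose that, for almost every $p$, distinct curves $F_\alpha(p,\cdot)=0$ meet in sets of length zero. Let $\pi_n$ be the density of $n\log(T'T_K^{-1})$ when $T'$ is drawn from the exact posterior of $T_K$, and define $Z$ with $T=T_K$.

Then $0<\int Z<\infty$ almost surely, and for every bounded Lipschitz function $\mathcal G$ on $L^1(\R^6)$,
\[
\E[\mathcal G(\pi_n)\mid\Phi]\longrightarrow\E\Big[\mathcal G\Big(Z\Big/\!\int Z\Big)\,\Big|\,\Phi\Big]\quad\text{in probability.}
\]
\end{theorem}
The proof is given in Appendix~\ref{ap:limit}. With Theorem~\ref{thm:rate}, it answers Problem~\ref{pr:rate} under these hypotheses.

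Each ray in~\eqref{eq:Z} defines a hyperplane $u+a^\top h=0$, and $Z$ changes only when one of them is crossed. The limit is therefore never Gaussian. As $\sigma\to0$, $Z$ tends to the indicator of the cell cut out around the origin by the hyperplanes with $J\ne0$.

\subsection{Maps with unknown parameters}\label{sec:map}
Now let $\rho$ depend on unknown finite-dimensional parameters $\beta$ and $\lambda$. The contour functions depend smoothly on $\beta$ and do not depend on $\lambda$. The main example of $\lambda$ is the common scale of the scene and the trajectory, with positions expressed in normalized units.

Fix $K$, and let $\vartheta=(\beta,T_1,\dots,T_K)$ and $\lambda$ range over compact sets. We keep Assumptions~\ref{as:traj} and~\ref{as:raster}. We require Assumption~\ref{as:scene} with $(p,\beta)$ in place of $p$, uniformly in $\lambda$, and we require $\rho$ to be uniformly Lipschitz in $\lambda$.

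\begin{theorem}[Unknown parametric map]\label{thm:map}
Let $\tau=0$. In place of Assumption~\ref{as:id}, suppose the following at all parameter values.
\begin{enumerate}[label=(\alph*)]
\item The $\vartheta$-gradients of the contour functions, at the occluding directions in $V$ of the $K$ scans, have rank $\dim\vartheta$.
\item Distinct values of $(\vartheta,\lambda)$ give range images that differ on a subset of $V$ of positive area in some scan.
\item Replacing $\lambda$ by $\lambda'$ changes the range by at least $c|\lambda'-\lambda|$ on some cap of radius $c$ in $V$, in some scan.
\end{enumerate}
Then least squares on a grid estimates $\vartheta$ with error $O_p(1/n)$ and $\lambda$ with error $O_p(n^{-1/2})$.
\end{theorem}
The proof is given in Appendix~\ref{ap:map}.

\begin{remark}[Odometry from two scans]
Take two scans of three fully visible balls against a constant maximal-range background. The centres are unknown and non-collinear, and the radii are unknown and distinct. Use the centres to fix the world frame, and let $\lambda$ be the distance between the first two. Conditions (b) and (c) are immediate.

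For (a), work in the first sensor frame, with centres $o_i$, radii $r_i$, baseline $b\ne0$ and relative angular velocity $\omega$. A variation that fixes all six outlines satisfies
\[
\dot o_i=k_io_i,\qquad k_ib-\dot b=\omega\times(o_i-b),\qquad k_i=\dot r_i/r_i.
\]
Hence $(k_i-k_j)b=\omega\times(o_i-o_j)$. Unless $b$ is normal to the plane of the centres, this forces $\omega=0$ and $k_1=k_2=k_3$. The variation is then a dilation, which the normalization excludes. Near any such configuration, the relative rotation and the direction of travel are estimable at rate $1/n$.
\end{remark}

\section{Conclusion}\label{sec:end}
When occluding contours constrain the pose and the rays are pointed precisely, the accuracy of a LiDAR scan is decided by the few rays that pass closest to an outline. Under the stated assumptions, we found the optimal rate on a deterministic raster and its dependence on pointing error. For exact pointing, we also obtained a sublinear update that reproduces the Bayes filter, the limit posterior for a typically distorted raster, and the rate $1/n$ for parametric unknown maps.

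The results are asymptotic. We have not optimized the constants or tested the update on data. The model omits beam footprints that produce mixed returns, motion within a scan, and nonparametric map error. The limit posterior for an exactly regular raster also remains open, although Theorems~\ref{thm:rate} and~\ref{thm:filter} apply to it.

\appendices
\section{Proof of Lemma~\ref{lem:occ}}\label{ap:occ}
By Assumption~\ref{as:traj}, it suffices to fix $p$ and take $R$ uniform on $SO(3)$. We may decrease $\kappa$, since this strengthens the claim.

On each world curve $F_\alpha(p,\cdot)=0$, choose a maximal $\kappa/8$-separated set. For each of its points take a smooth $\chi:S^2\to[0,1]$ that equals one within $\kappa/4$ of the point and vanishes beyond $\kappa/2$. Fix a smooth $\psi:\R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For small $w$, consider the functions
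\begin{equation}\label{eq:g}
g(e)=\chi(e)\,\psi\Big(\frac{F_\alpha(p,e)-u}{w}\Big),\qquad u\in w\mathbb Z,\quad|u|\le9L^2w.
\end{equation}
Their number is bounded uniformly in $p$ and $w$.

\subsection{Correlation of two rays}
The quantity $G(\theta)=\E[g(Rd)g(Rd')]$ depends only on the angle $\theta$ between $d$ and $d'$, and it vanishes for $\theta>\kappa$. We claim that
\begin{equation}\label{eq:G}
G(\theta)\le\frac{Cw^2}{w+\theta},\qquad|G'(\theta)|\le\frac{Cw^2}{(w+\theta)^2}.
\end{equation}
For $\theta\le C_0w$, with $C_0$ any constant, this follows from $G\le C\|g\|_1\le Cw$ and $|G'|\le C\|g\|_1\|\nabla g\|_\infty\le C$.

For larger $\theta$, fix $e$ in the support of $g$ and a level curve of $F_\alpha$ through that support. Since $\kappa$ is small, the relevant part of the curve is a short arc of bounded curvature, and it passes within $O(w)$ of $e$. Let $\theta(\xi)$ be the distance from $e$ to the point with arc length $\xi$. For $C_0$ large, the set $\{\theta(\xi)>C_0w\}$ consists of at most two intervals. On them the chord from $e$ is nearly tangent to the arc, so $|\theta'|\ge1/2$ and $|\theta''|\le C/\theta$.

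The coarea weight $g/|\nabla_eF_\alpha|$ has compact support and a bounded derivative along the arc. Its image under $\theta(\cdot)$ therefore has a density of size $O(1)$, with derivative $O(1/\theta)$. Now integrate over the level, which ranges over an interval of length $2w$, and against $g(e)\,de$, which has mass $O(w)$. The image of $g\otimes g$ under the distance map thus has a density of size $O(w^2)$, with derivative $O(w^2/\theta)$. This density equals $8\pi^2G(\theta)\sin\theta$, which proves~\eqref{eq:G}.

\subsection{Variance of a count}
Let $N=\sum_ig(Rd_i)$ and $\bar N=n\int g(Rd)f(d)\,\mathrm dd$. Then $N-\bar N$ is the sum over $i$ of $g(Rd_i)$ minus the average of $g(R\Psi(\cdot))$ over cell $i$.

Expand $\E(N-\bar N)^2$, and let $\theta_{ii'}$ be the angle between $d_i$ and $d_{i'}$. The $(i,i')$ term is an average of expressions $G(\theta_1)-G(\theta_2)-G(\theta_3)+G(\theta_4)$ in which all four angles are within $C/\sqrt n$ of $\theta_{ii'}$.

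A cap of radius $\theta\ge n^{-1/2}$ contains at most $Cn\theta^2$ rays. Hence there are $O(n)$ pairs with $\theta_{ii'}\le2C/\sqrt n$, and each contributes $O(w)$. By~\eqref{eq:G}, every other pair contributes at most $Cn^{-1/2}w^2\theta_{ii'}^{-2}$. The sum of $\theta_{ii'}^{-2}$ over those pairs is $O(n^2\log n)$. Consequently,
\begin{equation}\label{eq:var}
\frac{\E(N-\bar N)^2}{(nw)^2}\le\frac C{nw}+\frac{C\log n}{\sqrt n}.
\end{equation}

\subsection{All scales}
We always have $\bar N\le Cnw$. If the support of $\chi$ lies in $RV$ and $w$ is small, we also have $\bar N\ge2c_0nw$ for a constant $c_0>0$.

Apply Chebyshev's inequality with~\eqref{eq:var} to all functions~\eqref{eq:g} and all small dyadic $w\ge t/(8Ln)$. Outside an event of probability $C/t+C\log^2n/\sqrt n$, all of them satisfy $|N-\bar N|\le c_0nw$.

Given $s$, take the dyadic $w\in(s/(8L),s/(4L)]$. In the world frame, the set in (i) contains the support of one function $g$ whose $\chi$ is supported in $RU$. The set in (ii) is covered by boundedly many sets $\{g=1\}$. Both claims follow.\qed

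\section{Proof of Theorem~\ref{thm:rate}}\label{ap:rate}
\subsection{Upper bound}
We may assume that $M$ is large. Write $\Delta(T')=(m_i(T')-m_i(T))_i$, and let $T^*\in\mathcal N$ be nearest to $T$.

\emph{The nearest grid point.}
Let $\dist(T',T)\le s$. If $D_i\ge C(s+\tau)$, then~\eqref{eq:far} gives $|\Delta_i|\le CsD_i^{-1/2}$. For every ray we also have
\[
|\Delta_i|\le\frac{Cs}{s+\tau}.
\]
This is trivial for $s\ge\tau$. For $s<\tau$, the pointing density gives $\Prob(D(T,d_i')\le v\mid T)\le Cv/\tau$, and hence
\begin{equation}\label{eq:jit}
\E[D(T,d_i')^{-1/2}\mid T]\le C\tau^{-1/2}.
\end{equation}
Boundedness of $\rho$ and~\eqref{eq:far} then give $|\Delta_i|\le Cs/\tau+Cs/\sqrt\tau$, as required. Summing with~\eqref{eq:first} at $s=\varepsilon_n$ yields
\begin{equation}\label{eq:near}
\E\|\Delta(T^*)\|^2\le\frac{Cn\varepsilon_n^2}{\varepsilon_n+\tau}\le C.
\end{equation}

\emph{Distant grid points.}
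Let $\Gamma(T,T')=\int(\rho(T',d)-\rho(T,d))^2f(d)\,\mathrm dd$. This function is continuous by dominated convergence. By Assumption~\ref{as:id}, it is bounded below by some $\gamma>0$ when $T\in\cK$, $T'$ is close to $\cK$, and $\dist(T',T)\ge r_0$.

The cells within $C(\tau+n^{-1/2})$ of a contour have total area $O(\tau+n^{-1/2})$. The H\"older bound applies on all other cells. Hence, uniformly in the two poses,
\begin{equation}\label{eq:riemann}
n^{-1}\|\Delta(T')\|^2=\Gamma(T,T')+O\big((\tau+n^{-1/2})^{1/2}\big).
\end{equation}
For small $\tau_0$, we conclude that $\|\Delta(T')\|^2\ge cn$ whenever $T'\in\mathcal N$ and $\dist(T',T)\ge r_0$.

\emph{Intermediate grid points.}
Let $T'=\exp(h)T$ with $s=|h|\in[M\varepsilon_n,2r_0]$, and take an anchor valid around $T$. Some $j$ has $|a_j^\top h|\ge s/(\sqrt6\|A^{-1}\|)\ge8\eta s$. By~\eqref{eq:lin}, the difference $F^j(T',\cdot)-F^j(T,\cdot)$ has a constant sign on $2U_j$ and magnitude at least $7\eta s$. Suppose that it is positive; the other case is symmetric. We work on the event of Lemma~\ref{lem:occ} with $t=cM$, and fix a large constant $C_0$.

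If $s\ge C_0\tau$, at least $cns$ rays in $U_j$ have $F^j(T,d_i)\in[-4\eta s,-3\eta s]$. Whatever their pointing errors, they lie on opposite sides of the contour at $T$ and at $T'$. By~\eqref{eq:side}, each has $|\Delta_i|\ge3|J_j|/4$.

If $s<C_0\tau$, then $\tau\ge M/(C_0n)$, so Lemma~\ref{lem:occ} applies at scale $\tau$. It gives $cn\tau$ rays in $U_j$ within $\tau/4$ of the contour. For each of them, $d_i'$ changes side between $T$ and $T'$ with probability at least $cs/\tau$. All such changes have the same sense, and each changes the range by at least $3|J_j|/4$, with the sign of $J_j$. If $d_i'$ does not change side, its range changes by at most $CsD(T,d_i')^{-1/2}$. This follows from~\eqref{eq:far} when $D\ge Cs$, and from the H\"older bound otherwise. By~\eqref{eq:jit}, $|\Delta_i|\ge cs/\tau-Cs/\sqrt\tau\ge cs/(2\tau)$ for small $\tau_0$.

In both cases,
\begin{equation}\label{eq:sep}
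\|\Delta(T')\|^2\ge\frac{cns^2}{s+\tau}\ge\frac{cs}{\varepsilon_n}.
\end{equation}

\emph{Union bound.}
By~\eqref{eq:near} and Markov's inequality, outside a further event of probability $C/M+C/n$, every $T'\in\mathcal N$ farther than $M\varepsilon_n$ from $T$ has $\|\Delta(T')\|\ge2\max(1,\|\Delta(T^*)\|)$. Suppose that the sum of squares at such a point is at most that at $T^*$ plus one. Then
\[
2\sum_i(z_i-m_i(T))\big(\Delta_i(T')-\Delta_i(T^*)\big)\ge\tfrac12\|\Delta(T')\|^2.
\]
Given $T$, the variables $z_i-m_i(T)$ are independent, centred and uniformly sub-Gaussian. The displayed event therefore has conditional probability at most $\exp(-c\|\Delta(T')\|^2)$. Summing over dyadic shells gives
\[
\sum_{l\ge0}C(2^lM)^6e^{-c2^lM}+Cn^6e^{-cn}\le\frac CM+\frac Cn.
\]
This proves (i). It proves the same bound for any choice of grid point whose sum of squares exceeds that of $T^*$ by at most one.

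\subsection{Lower bound}
Let $T^v$ be $T=T_K$ with its orientation rotated by the angle $v$ about a fixed axis and its position unchanged. Let $H_i$ be the Hellinger distance between the laws of $z_i$ at $T$ and at $T^v$.

If $D_i\ge C(v+\tau)$, convexity and~\eqref{eq:far} give $H_i^2\le Cv^2/D_i$. For every ray, $H_i^2\le Cv^2/(v+\tau)^2$. Indeed, for $v<\tau$, the square root of the density of $Rd_i'$ is $C\tau^{-2}$-Lipschitz and has support of area $O(\tau^2)$. The two laws of the world direction thus have squared Hellinger distance at most $Cv^2/\tau^2$. The range is obtained from that direction by the same kernel at both poses.

By~\eqref{eq:first}, for $v\le\varepsilon_n$,
\[
\E\sum_iH_i^2\le\frac{Cnv^2}{v+\tau}\le\frac{Cv}{\varepsilon_n}.
\]
The laws of the last scan at $T$ and at $T^v$ therefore have expected total variation at most $C\sqrt{v/\varepsilon_n}$.

We may assume that $s$ is small. Put $M=\lceil s^{-1/3}\rceil$ and $v_l=Cls\varepsilon_n$ for $1\le l\le M$. Choose this $C$ so that the events $E_l=\{\dist(\tilde T_K,T^{v_l})\le s\varepsilon_n\}$ are disjoint.

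Replacing $T_K$ by $T^{v_l}$ changes the joint prior of the poses by $o(1)$ in total variation, by continuity of translations in $L^1$. After this replacement, generating the last scan from $T$ instead of $T^{v_l}$ costs at most $C\sqrt{Ms}$. Hence
\[
\Prob\big(\dist(\tilde T_K,T_K)\le s\varepsilon_n\big)\le\Prob(E_l)+C\sqrt{Ms}+o(1).
\]
Averaging over $l$ gives the bound $1/M+C\sqrt{Ms}+o(1)$, which proves (ii).\qed

\section{Proof of Theorem~\ref{thm:filter}}\label{ap:filter}
\subsection{Accuracy of the search}
Choose $\mathcal N_0$ so that each $T\in\cK$ has a net point $T'$ with $\Gamma(T,T')\le\gamma/2$. The rays in Step 1 are distinct except with probability $m^2/n$, so we may couple them to samples with independent noises. The difference of their squared residuals at two poses is sub-Gaussian. By~\eqref{eq:riemann} and a union bound over $\mathcal N_0$, Step 1 gives $\dist(\hat T,T)\le r_0$ except with probability $C\log^2n/n$, provided $C_1$ is large.

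Suppose that a round of Step 2 starts with $T=\exp(h)\hat T$ and $|h|\le s$. By~\eqref{eq:lin}, each strip contains a set $\{d\in U_j:F^j(T,d)\in I\}$, where $I\subset[-Cs,Cs]$ has length $\eta s/2$. On the event of Lemma~\ref{lem:occ}, applied with $t/2$, this set contains at least $c\log^3n$ rays. Only $O(\log^2n)$ rays are read in Steps 1 and 2, so enough unread rays remain.

Again by~\eqref{eq:lin}, a strip lies wholly on the positive side of the true contour if $l\eta s>-a_j^\top h+\eta s/4$. It lies wholly on the negative side if $(l+1)\eta s<-a_j^\top h-\eta s/4$. The noises of unread rays are independent of $T$ and of the past of the search. By~\eqref{eq:side}, each such strip is therefore classified correctly except with probability $1/n$.

The extreme strips $l=\pm l_{\max}$ are of these two types. Correct classification thus gives $|y_j-a_j^\top h|\le2\eta s$ for every $j$, and
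\[
|A^{-1}y-h|\le2\sqrt6\,\eta\|A^{-1}\|s\le s/4.
\]
By~\eqref{eq:bch}, the new error is at most $s/4+Cs^2\le s/2$ for small $r_0$. Induction over the $O(\log n)$ rounds gives $\dist(\hat T,T)\le t/(2n)$. Lemma~\ref{lem:occ}(ii) then gives $|S|\le C_3t$. The total probability of the excluded events is at most $C/t$, because $t\le n^{1/5}$.

\subsection{Cost}
For small $|u|$ and $v\le C/\sqrt n$, the rays with $|F_\alpha(\hat T,d_i)-u|\le v$ can be listed in $O(\sqrt n)$ operations. Split the raster recursively into four blocks, and discard a block whenever one evaluation and the Lipschitz bound exclude it. The surviving blocks of side $2^{-l}$ lie in a band of area $O(2^{-l})$. There are $O(2^l)$ of them, and summing over $l$ gives the claim.

This procedure lists the rays needed in Step 3 and those of every strip of width $O(n^{-1/2})$. For a wider strip, we list only the band of half-width $C/\sqrt n$ around its central level. That band contains the rays of the $c\sqrt n$ cells met by the central curve in $\frac12U_j$, which is more than enough. There are $O(\log n)$ strips in total. This proves (i).

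\subsection{The discarded rays}
Let $\mathcal S$ be the success event in (i), and put $r=t/n$. Let $\Omega$ be the oscillation over $B$ of the log-likelihood of the rays outside $S$.

On $\mathcal S$, if $C_2$ is large, every $i\notin S$ has $D(\cdot,d_i)\ge c(D_i+r)$ within distance $3r$ of $\hat T$. Thus $\rho(\cdot,d_i)$ is Lipschitz on $B$ with constant $C(D_i+r)^{-1/2}$. Conditionally on $T$ and on the course of the search, the noises outside $S$ are still independent standard normal variables. Lemma~\ref{lem:smooth} and~\eqref{eq:first} give
\begin{equation}\label{eq:osc}
\E[\Omega\mathbf 1_{\mathcal S}]\le C\big(r\sqrt{n\log n}+r^2n\log n\big)\le C/t.
\end{equation}

The law $\hat\Pi_K$ is obtained from $\Pi_K$ in two steps. First we condition on $T_k\in B_k$ for all $k$. Then we reweight by a factor whose logarithm has oscillation at most $\sum_k\Omega_k$. Consequently,
\[
\TV(\hat\Pi_K,\Pi_K)\le\sum_k\Pi_K(T_k\notin B_k)+\sum_k\min(1,\Omega_k).
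\]
Each $B_k$ is a function of the data and of independent randomization. Hence, whatever the prior, $\E\,\Pi_K(T_k\notin B_k)=\Prob(T_k\notin B_k)\le C/t$. Together with (i) and~\eqref{eq:osc}, this proves (ii).

On $\mathcal S$, the point $T^*$ lies in $B$. By~\eqref{eq:osc}, we have $2\sigma^2\Omega\le1$ with probability tending to one. The full sum of squares at a maximizer of~\eqref{eq:virtual} over $\mathcal N\cap B$ then exceeds that at $T^*$ by at most one. Appendix~\ref{ap:rate} gives the rate in (iii). The maximization examines $O(t^6)$ poses and $O(t)$ rays, which costs $o(\sqrt n)$ for $t=\log^3n$.\qed

\section{Proof of Theorem~\ref{thm:limit}}\label{ap:limit}
The map $\Psi\circ\Phi$ satisfies Assumption~\ref{as:raster}. The constants of Theorem~\ref{thm:rate} depend on $\Phi$ only through the Lipschitz constants of $\Phi$ and $\Phi^{-1}$, which are at most two.

\subsection{The rays near the contours become Poisson}
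Let $\Xi_n(T)$ be the point process formed by the points $(\alpha,d_i,nF_\alpha(T,d_i))$.

\begin{lemma}\label{lem:poisson}
Let $T,\bar T$ be independent copies of $T_K$. Jointly with any measurable function of $(\Phi,T,\bar T)$, the pair $(\Xi_n(T),\Xi_n(\bar T))$ converges in distribution to two processes that, given $(\Phi,T,\bar T)$, are independent and Poisson with intensities~\eqref{eq:intensity}.
\end{lemma}

\begin{proof}
We use Laplace functionals~\cite{Kallenberg}. Let $\varphi,\bar\varphi\ge0$ be continuous test functions that vanish for $|u|>M$.

We first remove the intersections of contours. Multiply $\varphi(\alpha,d,u)$ by a continuous cutoff of $\min_{\alpha'\ne\alpha}|F_{\alpha'}(T,d)|$ that is zero below $b$ and one above $2b$. Do the same for $\bar\varphi$. By averaging over $R$ and the coarea formula, the expected number of affected points has limit superior at most
\[
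C\sum_{\alpha\ne\alpha'}\int\operatorname{length}\{e:F_\alpha(p,e)=0,\ |F_{\alpha'}(p,e)|\le2b\}\,dp.
\]
This tends to zero with $b$, and the same holds for the limit process. We may therefore fix $b>0$. Constants below may depend on $M$.

Define
\[
y(d)=1-\exp\Big(-\sum_\alpha\varphi(\alpha,d,nF_\alpha(T,d))-\sum_\alpha\bar\varphi(\alpha,d,nF_\alpha(\bar T,d))\Big).
\]
The variable to be studied is $Y_n=\prod_i(1-y(d_i))$. For a function $f$ on $S^2$, let $\mathcal L(f)$ be the integral of $1-e^{-\varphi}$ against~\eqref{eq:intensity} with $f$ in place of $f_\Phi$, plus the corresponding term for $(\bar\varphi,\bar T)$.

For continuous $f$, the coarea formula gives $n\int yf\to\mathcal L(f)$ in probability. Here we use that the bands belonging to $T$ and $\bar T$ overlap in expected area $O(n^{-2})$. Averaging over rotations also gives
\begin{equation}\label{eq:L1}
\E|\mathcal L(f)|\le C\,\E\|f\|_1\quad\text{for $f$ independent of }(T,\bar T).
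\end{equation}

Fix a large level $j$. Let $\cF_j$ be generated by $T$, $\bar T$ and all $W_Q$ except those of level $j$. Given $\cF_j$, the groups of rays with $x_i\in Q^\circ$, for the different squares $Q$ of level $j$, are independent. We make three estimates.

\emph{Rays outside the groups.}
They form a fraction $O(2^{-j})+o(1)$ of the raster. By~\eqref{eq:first}, omitting them changes $Y_n$ by $O(2^{-j})+o(1)$ in mean.

\emph{Two rays in one group.}
For $j$ large in terms of $b$, two rays of one group that both contribute to $\varphi$ must be near the same contour. They then lie in a common set $\{g=1\}$ from~\eqref{eq:g}, with $u=0$ and $w=2M/n$. By~\eqref{eq:G}, this has probability at most $Cn^{-2}/\theta_{ii'}\le Cn^{-2}/|x_i-x_{i'}|$, given $\Phi$. The same holds for $\bar\varphi$. The probability that one ray contributes to $\varphi$ and the other to $\bar\varphi$ is at most $Cn^{-2}$. Since the $x_i$ are cell centres,
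\begin{equation}\label{eq:pairs}
\E\sum_Q\ \sum_{i\ne i':\,x_i,x_{i'}\in Q^\circ}y(d_i)y(d_{i'})\le C2^{-j}.
\end{equation}

\emph{The mean of one group.}
On $Q^\circ$, the map $\Phi$ is an $\cF_j$-measurable map plus $c_jW_Q$. The density of $W_Q$ is uniformly continuous. Hence $n^{-1}$ times the sum of the conditional densities of the rays in the group is a Riemann sum that converges uniformly. Its limit is the continuous function
\[
f_Q=\E\big[f_\Phi\mathbf 1_{\Psi(\Phi(Q^\circ))}\mid\cF_j\big].
\]
It follows that $\E[\sum_{x_i\in Q^\circ}y(d_i)\mid\cF_j]\to\mathcal L(f_Q)$ in probability.

Each $f_Q$ is supported in a set of diameter $O(2^{-j})$, and $\sum_Qf_Q\le C$. Thus $\mathcal L(f_Q)\le C2^{-j}$ and $\sum_Q\mathcal L(f_Q)\le C$. Moreover, $\cF_j$ contains all levels below $j$, and the omitted area is $O(2^{-j})$. Martingale convergence therefore gives $\E\|\sum_Qf_Q-f_\Phi\|_1\to0$ as $j\to\infty$.

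For numbers $y_i\in[0,1]$, we have $|\prod_i(1-y_i)-1+\sum_iy_i|\le\sum_{i\ne i'}y_iy_{i'}$. Conditional independence and the three estimates give
\[
\limsup_{n\to\infty}\E\Big|\E[Y_n\mid\cF_j]-\prod_Q\big(1-\mathcal L(f_Q)\big)\Big|\le C2^{-j}.
\]
By~\eqref{eq:L1} and the bounds on $\mathcal L(f_Q)$, the product tends to $e^{-\mathcal L(f_\Phi)}$ in mean as $j\to\infty$. Every bounded function $W$ of $(\Phi,T,\bar T)$ is the limit in mean of $\E[W\mid\cF_j]$. Hence $\E[WY_n]\to\E[We^{-\mathcal L(f_\Phi)}]$, which is the claim.
\end{proof}

\subsection{Removal of the prior}
Let $\Pi^0$ be the posterior of $T=T_K$ computed from the last scan alone, with the uniform prior on $\cK$. Under that prior, a draw $T'$ from $\Pi^0$ has the same joint law with the data as $T$. Applying Theorem~\ref{thm:rate}(i) to both gives
\begin{equation}\label{eq:tight}
\limsup_{n\to\infty}\E\,\Pi^0\{T':|n\log(T'T^{-1})|>M\}\le C/M.
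\end{equation}
The bound remains valid, with another constant, when $T$ is drawn from any bounded density on $\cK$.

Consider a continuous prior density on $\cK$. It is almost surely positive at $T$, so~\eqref{eq:tight} shows that its posterior is within $o(1)$ of $\Pi^0$ in expected total variation. The same follows for any density on $\cK$ by approximation in $L^1$. Indeed, changing the prior by $\delta$ in $L^1$ changes the joint law by at most $\delta$ in total variation, and the posterior by at most $\delta$ in expected total variation.

Apply this to the conditional density of $T_K$ given $T_1,\dots,T_{K-1}$, and use dominated convergence. The exact posterior of $T_K$ is a mixture of the resulting conditional posteriors. By convexity, it too is within $o(1)$ of $\Pi^0$ in expected total variation. It remains to find the limit of $\Pi^0$.

\subsection{Convergence of the likelihood}
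Let $Z_n(h)$ be the likelihood ratio of $\exp(h/n)T$ to $T$, and restrict to $|h|\le M$. By Lemma~\ref{lem:smooth} and~\eqref{eq:first}, the rays with $D_i\ge CM/n$ contribute $o_p(1)$ to $\log Z_n$, uniformly in $h$.

The other rays, marked by their noises, converge by Lemma~\ref{lem:poisson}. Pass to an almost surely convergent representation. The limit has finitely many relevant points, each lying on exactly one contour. For a ray that converges to $(\alpha,d,u)$,
\[
nF_\alpha(\exp(h/n)T,d_i)\longrightarrow u+a(T,d)^\top h.
\]
If this limit has the sign of $u$, the change in range tends to zero by Assumption~\ref{as:scene}(i). If it has the opposite sign, the change tends to $-\operatorname{sign}(u)J(T,d)$. The sign can be absorbed into the symmetric mark. Thus $Z_n\to Z$ boundedly and almost everywhere on $\{|h|\le M\}$, and hence in $L^1$ on that ball.

Almost surely, $T$ is interior to $\cK$, and the rescaled Haar density tends to a constant. Therefore $\Pi^0$, conditioned on this ball, converges to the normalized restriction of $Z$. By~\eqref{eq:tight}, for $M'>M$,
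\[
\E\frac{\int_{|h|\le M}Z}{\int_{|h|\le M'}Z}\ge1-\frac CM.
\]
Letting $M'$ and then $M$ tend to infinity shows that $\int Z<\infty$ almost surely. The integral is positive because $Z>0$. A second use of~\eqref{eq:tight} removes the restriction to a ball.

Finally, let $A_n=\E[\mathcal G(\pi_n)\mid\Phi]$ and $A_\infty=\E[\mathcal G(Z/\int Z)\mid\Phi]$. Convergence for one pose, jointly with functions of $\Phi$, gives $\E[A_nA_\infty]\to\E A_\infty^2$. Convergence for two independent poses, with independent noises, gives $\E A_n^2\to\E A_\infty^2$. Hence $A_n\to A_\infty$ in $L^2$.\qed

\section{Proof of Theorem~\ref{thm:map}}\label{ap:map}
Use a grid of mesh $1/n$ in $\vartheta$ and $n^{-1/2}$ in $\lambda$. Let $\Delta$ stack the differences in range between a grid point and the truth over all $K$ scans. The proof of~\eqref{eq:near} and the Lipschitz bound in $\lambda$ give $\|\Delta\|^2=O_p(1)$ at the nearest grid point. By (b) and the argument for~\eqref{eq:riemann}, we have $\|\Delta\|^2\ge cn$ outside any fixed neighbourhood of the truth.

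For a grid point in a small neighbourhood, let $s$ and $v$ be its errors in $\vartheta$ and $\lambda$. Lemma~\ref{lem:occ} involves only the true scene and pose, so it applies to each scan. Work on its event with $t=M$, where $M$ is a large constant.

By (a), we can build anchors with $\dim\vartheta$ directions in place of six. Inequality~\eqref{eq:lin} does not involve $\lambda$, and~\eqref{eq:side} holds for all nearby $\lambda$. The rays that change side give, as in~\eqref{eq:sep},
\[
\|\Delta\|^2\ge c(ns-M).
\]

Next, changing $\vartheta$ alone produces a vector of squared norm at most $C(ns+M)$. Indeed, at most $C(ns+M)$ rays change a contour sign, by Lemma~\ref{lem:occ}(ii). Every other ray contributes at most $Cs$, by the H\"older bound. Condition (c) and the triangle inequality therefore give
\[
\|\Delta\|^2\ge cnv^2-C(ns+M).
\]
A convex combination of the two bounds yields $\|\Delta\|^2\ge c(ns+nv^2)-CM$.

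The number of grid points with $ns+nv^2\le x$ is bounded by a polynomial in $x$. The union bound of Appendix~\ref{ap:rate} now shows that the least-squares point satisfies $ns+nv^2\le CM$ with probability at least $1-C/M-o(1)$, where the constants may depend on the fixed $K$.\qed

\end{document}
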